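# Simultaneous optimality of Bayesian estimators of linear functionals

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether one prior can give minimax estimators of all linear functionals at once in Gaussian white noise. The answer depends on the Bayes rule. For every compact, convex, symmetric class and every sample size $n$, we construct a prior and an exponent $r$ such that the Bayes estimators under the $L^r$-loss are within an absolute constant of the minimax mean squared error, simultaneously for all continuous linear functionals. If the class has a finite entropy integral, a prior that does not depend on $n$ yields, as $r\to\infty$, exactly the minimax linear estimator of every such functional. Large $r$ is necessary. On a Besov ball $B^s_{p,q}(M)$ with $s>1/p$ and $p\ne2$, every prior loses a factor of at least $cn^\kappa/r^2$ on some functional, with an explicit $\kappa>0$. In particular, posterior means and medians always lose a power of $n$. For $s>\max(1/p,1/2)$ we obtain a fixed prior on the Besov space that attains the global minimax rate through its posterior mean, and the pointwise minimax rate at every point through its $L^{r_n}$-rule with $r_n\to\infty$, both without logarithmic factors.

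**Keywords** Bayes rule · Bayesian paradox · Besov spaces · Linear functionals · Minimax risk · Plug-in property · Posterior mean · Posterior median · Wavelets

## 1 Introduction

Suppose that we observe

$$dY(t)=f(t)\,dt+n^{-1/2}dW(t),\qquad t\in[0,1],\tag{1}$$

where $W$ is a standard Wiener process and $f$ lies in a compact, convex and symmetric set $K\subset L^2[0,1]$. The main example is a Besov ball.

Abramovich et al. (2007) studied the posterior mean, the posterior median and the Bayes Factor rule under the wavelet prior of Abramovich et al. (1998). They showed that each can estimate $f(t_0)$ at the minimax rate up to a logarithmic factor. They also found that the hyperparameters suited to a point generally differ from those suited to the whole function. This raises a wider question. A Bayesian answers all queries about $f$ from one posterior. Can all the answers be minimax? We study this for linear functionals, such as point values, derivatives, local averages and integrals.

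Each functional separately has a linear estimator within a factor 1.25 of the minimax risk (Ibragimov and Khasminskii, 1985; Donoho and Liu, 1991; Donoho, 1994). When $K$ is an ellipsoid, all these estimators come from one smoothing spline (Speckman, 1979; Li, 1982), which is a Gaussian posterior mean (Kimeldorf and Wahba, 1970).

For other classes the evidence has been negative. Bickel and Ritov (2003) showed that a globally rate-optimal estimator cannot in general be plugged efficiently into very large families of functionals. Posterior means are plug-in estimators, and Ritov et al. (2014, Sect. 4) argued on this basis, for hyperrectangles, that a Bayesian with a single prior must estimate some linear functional badly. Cai et al. (2007) proved that, for $p<\infty$, no estimator is rate-optimal on a Besov ball both globally and at every point. General constructions of optimal priors, such as that of Hoffmann et al. (2015), are tailored to a given loss.

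We show that one prior is enough, and that the obstruction lies in the Bayes rule. Under the loss $|a-Tf|^r$ with large $r$, the Bayes estimator of a functional $Tf$ need not be linear in $T$, so plug-in lower bounds do not apply to it. For every $K$, a single posterior then gives estimators that are minimax up to a constant for all continuous functionals together. Conversely, on Besov balls with $p\neq2$, no prior achieves this unless $r$ grows as a power of $n$. The converse covers posterior medians of functionals, which are not plug-in estimators either.

Section 2 introduces the estimators and the priors. Section 3 states and discusses the main results. Section 4 applies them to the Bayesian paradox and to the conflict between local and global risks. All proofs are in the Appendix.

## 2 The model

### 2.1 Linear functionals

Let $X$ be the linear span of $K$, and let $\|\cdot\|_K$ be the norm on $X$ with unit ball $K$. By a *functional* we mean a nonzero linear map $T:X\to\mathbb R$ whose restriction to $K$ is continuous in $L^2$. It need not be bounded on $L^2$. Put

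$$R_n(T)=\inf_{\hat T}\sup_{f\in K}E(\hat T-Tf)^2,\qquad V_n(T)=\max_{v\in K}\frac{(Tv)^2}{1+n\|v\|_2^2}.$$

Let $v^*$ attain the maximum, with $Tv^*>0$. We use the following facts (Donoho, 1994). The minimax linear estimator is

$$\hat T_{\rm lin}=\frac{n\,Tv^*}{1+n\|v^*\|_2^2}\int_0^1v^*\,dY,$$

its maximal risk over $K$ is $V_n(T)$, and

$$R_n(T)\le V_n(T)\le1.25\,R_n(T).\tag{2}$$

The segment $[-v^*,v^*]$ is called the hardest one-dimensional subfamily.

For Besov balls we use a sufficiently regular, compactly supported, periodized orthonormal wavelet basis. Write $w_j=(w_{jk})_k$ for the coefficients of $f$ on level $j$, with the scaling coefficient on level $-1$. For $1\le p,q\le\infty$,

$$B^s_{p,q}(M)=\Big\{f:\ \big\|\big(2^{j(s+1/2-1/p)}\|w_j\|_p\big)_{j\ge-1}\big\|_{\ell^q}\le M\Big\}.$$

We always assume $s>1/p$, so that point values are functionals.

### 2.2 Bayesian estimators

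Given a prior, write $x$ for a draw from the posterior and $E_Y$ for posterior expectation. For $r\ge1$ the Bayes estimator of $Tf$ under the $L^r$-loss is

$$\hat T_r=\arg\min_a E_Y|Tx-a|^r.\tag{3}$$

Thus $\hat T_2$ is the posterior mean and $\hat T_1$ is any posterior median of $Tx$. The same prior and the same $r$ are used for all functionals. Whatever the value of $r$, we assess $\hat T_r$ by its mean *squared* error.

### 2.3 The priors

For the first prior, take a subspace $F\subset X$ of finite dimension $d$ such that

$$\sup_{f\in K}\ \min_{f_0\in K\cap F}\|f-f_0\|_2\le n^{-1/2}.\tag{4}$$

Such a subspace exists by compactness. The prior has Lebesgue density on $F$

$$\pi(x)\propto\exp\big(-\|x\|_K^2/2\big).\tag{5}$$

It is Gaussian when $K$ is an ellipsoid, and it is related to the Besov priors of Lassas et al. (2009).

For the second prior, take any probability measure $\mu$ whose support in $L^2$ is $K$, and put

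$$x=gv,\qquad v\sim\mu,\quad g\sim N(0,1),\quad g\text{ and }v\text{ independent}.\tag{6}$$

This prior does not depend on $n$ and is concentrated on $X$.

## 3 Main results

**Theorem 1** *Let $K$ be compact, convex and symmetric, and let the prior be (5), with $F$ satisfying (4). There is an absolute constant $C$ such that, for every $r\ge2$ and every functional $T$,*

$$\sup_{f\in K}E(\hat T_r-Tf)^2\le C\Big(1+\frac dr\Big)^2R_n(T).$$

With $r=\max(d,2)$, all functionals are therefore estimated within an absolute constant of their own minimax risks. If $K$ is finite-dimensional we may take $F=X$, and then neither the prior nor the loss depends on $n$.

The next theorem gives an exact correspondence under a fixed prior. Let $\mathcal N(\delta)$ be the $L^2$ covering number of $K$, and let $\gamma_r=(E|\zeta|^r)^{1/r}$ for $\zeta\sim N(0,1)$.

**Theorem 2** *Let $K$ be compact, convex and symmetric with $\int_0^1\sqrt{\log\mathcal N(\delta)}\,d\delta<\infty$, and let the prior be (6). For every $n$ and every functional $T$, as $r\to\infty$,*

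$$\hat T_r\to\hat T_{\rm lin}\quad\text{and}\quad\gamma_r^{-2}\big(E_Y|Tx-\hat T_r|^r\big)^{2/r}\to V_n(T)\qquad\text{almost surely},$$

*and*

$$\sup_{f\in K}\frac{E(\hat T_r-\hat T_{\rm lin})^2}{V_n(T)}\to0.\tag{7}$$

*The convergence in (7) is uniform over any family of functionals that is equicontinuous on $K$ and on which $V_n$ is bounded away from zero.*

This extends the correspondence between Bayes and minimax linear estimators from ellipsoids to general convex classes. The posterior yields both the minimax linear estimator and its risk, whichever $\mu$ is used.

The mechanism is as follows. Given $v$, the posterior variance of $Tx$ is $(Tv)^2/(1+n\|v\|_2^2)$. High moments are dominated by the directions $v$ that make this variance largest, so the loss selects the hardest one-dimensional subfamily of each functional. Steep losses are known to connect Bayesian and minimax problems in control theory (Jacobson, 1973). We are not aware of an earlier use of them to make one prior serve many functionals.

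We now show that the usual rules cannot replace the steep ones. Define

$$\kappa=\frac{1/2-1/p}{2s+1/2-1/p}\quad(p\ge2),\qquad\kappa=\frac{2-p}{(p+2)(2s+1)-4}\quad(p\le2).$$

Thus $\kappa>0$ unless $p=2$. For Hölder balls $\kappa=1/(4s+1)$. Let $\mathcal T$ be the set of nonzero finite linear combinations of wavelet coefficients.

**Theorem 3** *Let $K=B^s_{p,q}(M)$ with $s>1/p$ and $p\ne2$. There is $c=c(s,p,M)>0$ such that, for all $n\ge1$, all $r\ge1$ and every prior that is concentrated on $L^2[0,1]$ or has independent wavelet coefficients,*

$$\sup_{T\in\mathcal T}\ \sup_{f\in K}\frac{E(\hat T_r-Tf)^2}{R_n(T)}\ge c\,\frac{n^\kappa}{r^2}.\tag{8}$$

*The bound (8) with $r=2$ also holds for $T\hat f$ in place of $\hat T_r$, for any estimator $\hat f$ with values in $L^2[0,1]$.*

The prior in Theorem 3 may depend on $n$ and need not charge $K$. The plug-in case is related to the bounds of Bickel and Ritov (2003) and to the bias–variance bounds of Derumigny and Schmidt-Hieber (2023). The main point of the theorem is that it also covers Bayes rules that are not linear in $T$.

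For $p\ge2$ and fixed $r$, the exponent $\kappa$ is exact. It is attained by the Gaussian case of the prior in Abramovich et al. (2007).

**Proposition 1** *Let $K=B^s_{p,q}(M)$ with $s>1/p$ and $p\ge2$. Let the wavelet coefficients be a priori independent $N(0,2^{-\alpha j})$, with $\alpha=2s+1/2-1/p$. Then the left-hand side of (8) is $O(n^\kappa)$, uniformly in $r\ge1$.*

Now put $s'=s-(1/p-1/2)_+$. Truncating the wavelet expansion at level $J$ keeps $f$ in the Besov ball and causes an $L^2$ error $O(2^{-Js'})$. Hence (4) holds with $d=O(n^{1/(2s')})$, and the results above combine as follows.

**Corollary 1** *Let $K=B^s_{p,q}(M)$ with $s>1/p$, and let $r=r_n$. If $p=2$, some prior keeps the left-hand side of (8) bounded, whatever $r_n$ is. If $p\ne2$, some sequence of priors keeps it bounded when $r_n\ge\max(2,n^{1/(2s')})$, and none of those in Theorem 3 does when $r_n=o(n^{\kappa/2})$.*

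Thus for $p\ne2$ the exponent of the loss must grow polynomially, and polynomial growth suffices. The resulting Bayes rule improves on every plug-in estimator by a factor of order $n^\kappa$ in the criterion (8). We have not determined the exact critical order of $r_n$, and we do not prove that $\kappa$ is sharp for $p<2$. The rules with large $r$ depend on the far tails of the posterior, and we make no claim about their computation.

## 4 Bayesian paradox

A prior whose Bayes estimator is optimal over a function space often gives that space probability zero. Zhao (2000) showed that, for the global risk on Sobolev spaces, this cannot be avoided with the conjugate Gaussian priors she considered, but can be avoided with their mixtures. Li and Zhao (2002) proved the negative result for point values, and asked whether any prior on the space attains the pointwise rate. Abramovich et al. (2007) found one that does so up to a logarithmic factor.

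Theorem 2 removes that factor, at the cost of changing the loss. It also removes the need for different priors in the local and global problems.

**Corollary 2** *Let $K=B^s_{p,q}(M)$ with $s>\max(1/p,1/2)$, and let $T^tf=f(t)$. There are a prior on the space $B^s_{p,q}$, not depending on $n$, and a sequence $r_n\to\infty$ with the following properties.*

*(a) The posterior mean $\hat f$ satisfies $\sup_{f\in K}E\|\hat f-f\|_2^2=O(n^{-2s/(2s+1)})$.*

*(b) Uniformly in $t\in[0,1]$,*

$$\sup_{f\in K}E\big(\hat T^t_{r_n}-f(t)\big)^2=(1+o(1))\,V_n(T^t)\le(1.25+o(1))\,R_n(T^t).$$

The rate in (a) is the global minimax rate (Donoho and Johnstone, 1998). The risk in (b) has the pointwise minimax order $n^{-2(s-1/p)/(2(s-1/p)+1)}$ (Cai, 2003). There is no conflict with Cai et al. (2007), because (a) and (b) use two different Bayes rules. For $p<\infty$ no single estimator has both properties, but a single posterior can supply both.

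## Appendix: Proofs

The letter $C$ denotes a constant that may change from line to line. We rescale the inner product to $\langle f,h\rangle=n\int fh$ and write $|\cdot|$ for its norm. Put

$$y(h)=n\int h\,dY=\langle f,h\rangle+Z(h),$$

where $Z$ is isonormal for this inner product. The likelihood of $x$ is $\exp(y(x)-|x|^2/2)$.

Let $N(x)=(\|x\|_K^2+|x|^2)^{1/2}$ and $D=\{x\in X:N(x)\le1\}$. The map $v\mapsto w=v/\sqrt{1+|v|^2}$ is a bijection from $K$ onto $D$. Write $\sigma=V_n(T)^{1/2}$, and let $w^*$ be the image of $v^*$. Then

$$Tw^*=\sigma,\qquad|Tx|\le\sigma N(x)\ \ (x\in X),\qquad\hat T_{\rm lin}=\sigma y(w^*).\tag{9}$$

For $r\ge2$ put $\phi(z)=|z|^{r-2}z$. Then $\hat T_r$ is the unique root of $E_Y\phi(Tx-a)=0$.

### Proof of Theorem 1

The posterior depends on the data through the vector $\mathbf y\in F$ that represents $y$ on $F$. Fix $f\in K$ and choose $f_0$ by (4). Then $\mathbf y=f_0+a+\xi$, where $|a|\le1$ and $\xi$ is standard normal in $F$. By (9), $|Tf-Tf_0|\le\sqrt5\,\sigma$. In view of (2), it suffices to prove

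$$E(\hat T_r-Tf_0)^2\le C\sigma^2(1+d/r)^2.\tag{10}$$

This is trivial if $T$ vanishes on $F$, so assume that it does not. Then $\hat T=\hat T_r$ is an odd function of $\mathbf y$, and it is continuously differentiable by the implicit function theorem.

We claim that, at any point $\mathbf y=g+z$ with $g\in K\cap F$,

$$|\nabla\hat T|\le C\sigma S/r,\qquad\sup_{e\in K\cap F}\big|Te-\langle\nabla\hat T,e\rangle\big|\le C\sigma S/r,\tag{11}$$

where $S=4(r+d)+6(1+|z|^2)$.

The claim implies (10). Indeed, $ES^2\le C(r+d)^2$ when $z=ta+\xi$ and $0\le t\le1$. The Gaussian Poincaré inequality therefore bounds the variance of $\hat T$ as required. Since $E\hat T(\xi)=0$, the bias is

$$E\hat T(f_0+a+\xi)-Tf_0=\int_0^1E\big[\langle\nabla\hat T,a\rangle+\langle\nabla\hat T,f_0\rangle-Tf_0\big]\,dt,$$

with the gradient taken at $tf_0+(ta+\xi)$. By (11) this is at most $C\sigma(1+d/r)$ in absolute value.

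It remains to prove (11). The posterior density of $h=x-g$ is proportional to $e^{-\Phi(h)}$, where

$$\Phi(h)=\tfrac12|h-z|^2+\tfrac12\|h+g\|_K^2.$$

The function $\Phi$ is convex, and

$$\tfrac14N(h)^2-\tfrac12(1+|z|^2)\le\Phi(h)\le N(h)^2+1+|z|^2.\tag{12}$$

*A moment bound.* We use a weighted form of a scaling inequality for log-concave densities (cf. Kalai and Vempala, 2006). Let $\psi\ge0$ be continuous, nonzero and homogeneous of degree $r-2$, and let $h_0\in F$. Write $E_\psi$ for expectation under the density proportional to $\psi(h-h_0)e^{-\Phi(h)}$. For $0<t<1$, a change of variables, convexity and Jensen's inequality give

$$t^{-(d+r-2)}=E_\psi\, e^{\Phi(h)-\Phi(h_0+t(h-h_0))}\ge e^{(1-t)E_\psi[\Phi(h)-\Phi(h_0)]}.$$

Letting $t\to1$ yields $E_\psi\Phi(h)\le\Phi(h_0)+d+r-2$. By (12),

$$E_\psi N(h)^2\le4N(h_0)^2+S.\tag{13}$$

First take $\psi=N^{r-2}$ and $h_0=0$. Then $E_YN(h)^r\le S\,E_YN(h)^{r-2}$, and hence $(E_YN(h)^r)^{1/r}\le\sqrt S$.

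Let $\sigma_F\le\sigma$ be the maximum of $T$ on $D\cap F$, attained at $w_F$, and put $b=\hat T-Tg$. Since $b$ minimizes $E_Y|Th-b|^r$,

$$|b|\le2(E_Y|Th|^r)^{1/r}\le2\sigma_F\sqrt S.$$

Next take $\psi=|T(\cdot)|^{r-2}$ and $h_0=bw_F/\sigma_F$, and write $\hat E$ for $E_\psi$. Its density is proportional to $|Th-b|^{r-2}e^{-\Phi(h)}$. We obtain

$$\hat E(Th-b)=0,\qquad\hat EN(h)^2\le17S,\qquad\hat E(Th-b)^2\le C\sigma^2S.\tag{14}$$

*The gradient.* Differentiating the equation for $\hat T$ gives

$$(r-1)\nabla\hat T=\hat E[(Th-b)h].$$

Integrating the derivative of $\phi(Th-b)e^{-\Phi(h)}$ in a direction $e\in F$ gives $(r-1)Te=\hat E[(Th-b)\,\partial_e\Phi(h)]$. Subtracting, and using $\hat E(Th-b)=0$,

$$(r-1)\big(Te-\langle\nabla\hat T,e\rangle\big)=\hat E\big[(Th-b)\,\partial_e\tfrac12\|h+g\|_K^2\big].$$

For $e\in K\cap F$, the last derivative is almost everywhere at most $\|h+g\|_K\le N(h)+1$ in absolute value. Both parts of (11) now follow from (14) and the Cauchy–Schwarz inequality. ∎

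### Proof of Theorem 2

By Dudley (1967), $Z$ has a version that is linear on $X$ and continuous on $K$, and its supremum over $K$ is square integrable. Put

$$B=\sup_K|f|,\qquad A=B+\sup_D|Z|,\qquad\Omega(\delta)=B\delta+\sup_{w,w'\in D,\ |w-w'|\le\delta}|Z(w)-Z(w')|.$$

For every $f\in K$, the function $y$ is bounded on $D$ by $A$ and has modulus of continuity at most $\Omega$ there. Moreover $E\,\Omega(\delta)^2\to0$ as $\delta\to0$.

Near-maximizers of $T$ on $D$ are close to $w^*$:

$$w\in D,\quad Tw\ge(1-\eta)\sigma\quad\Longrightarrow\quad|w-w^*|^2\le4\eta.\tag{15}$$

This follows from (9) and the parallelogram law, which give

$$(1-\eta/2)^2\le N\big((w+w^*)/2\big)^2\le1-|w-w^*|^2/4.$$

Let $\nu$ be the image of $(1+|v|^2)^{-1/2}\mu(dv)$ under $v\mapsto w$. Its total mass is at most one. Completing the square in $g$ shows that the posterior law of $w$ is proportional to $e^{y(w)^2/2}\nu(dw)$. Given $w$, the posterior law of $Tx$ is normal, with mean $m_w=Tw\cdot y(w)$ and standard deviation $|Tw|$.

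Let $r\ge3$. The function $a\mapsto E\phi(a-m_w-Tw\,\zeta)$ vanishes at $m_w$. Its value at $\hat T_r$ is therefore $(r-1)(\hat T_r-m_w)k_w$, where

$$k_w=\int_0^1E\big|t(\hat T_r-m_w)-Tw\,\zeta\big|^{r-2}dt$$

and the expectation is over $\zeta\sim N(0,1)$ only. The equation for $\hat T_r$ becomes

$$\hat T_r=\int m_w\,\tilde\nu(dw),\qquad\tilde\nu(dw)\propto k_w\,e^{y(w)^2/2}\nu(dw),\tag{16}$$

with $\tilde\nu$ a probability measure. In particular, $|m_w|$ and $|\hat T_r|$ are at most $\sigma A$. With $\gamma=\gamma_{r-2}$, symmetry and convexity give the first inequality below, and Minkowski's inequality gives the second:

$$(\gamma|Tw|)^{r-2}\le k_w\le(\gamma|Tw|+2\sigma A)^{r-2}.$$

Fix $\eta\in(0,1/3)$ and put $\nu_\eta=\nu\{|Tw|\ge(1-\eta)\sigma\}$. This is positive, because $T$ is continuous on $K$ and $\mu$ has full support. On the event $2A\le\eta\gamma$,

$$\tilde\nu\{|Tw|\le(1-3\eta)\sigma\}\le\frac{e^{A^2/2}}{\nu_\eta}\Big(\frac{1-2\eta}{1-\eta}\Big)^{r-2}.$$

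If $|Tw|>(1-3\eta)\sigma$, apply (15) to $w$ or $-w$ and note that $m_{-w}=m_w$. This gives

$$|m_w-\sigma y(w^*)|\le\sigma\big(3\eta A+\Omega(\sqrt{12\eta})\big).$$

By (9) and (16), therefore,

$$\frac{|\hat T_r-\hat T_{\rm lin}|}{\sigma}\le3\eta A+\Omega(\sqrt{12\eta})+2A\min\Big\{1,\frac{e^{A^2/2}(1-\eta)^{r-2}}{\nu_\eta}\Big\}+2A\,\mathbf 1\{2A>\eta\gamma\}.$$

The right-hand side does not involve $f$, and $\gamma\to\infty$ with $r$. Let $r\to\infty$ and then $\eta\to0$. This proves the almost sure convergence of $\hat T_r$, and dominated convergence proves (7).

The bound depends on $T$ only through $\nu_\eta$. For a family as in the theorem, the set $\{v\in K:Tw\ge(1-\eta)\sigma\}$ contains a ball of $K$ around $v^*$ whose radius does not depend on $T$. By compactness, the $\mu$-masses of such balls are bounded away from zero. Hence (7) is uniform over the family.

Finally, the same conditional normal laws give

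$$(1-\eta)\sigma\gamma_r\big(e^{-A^2/2}\nu_\eta\big)^{1/r}\le\big(E_Y|Tx-\hat T_r|^r\big)^{1/r}\le\big(E_Y|Tx|^r\big)^{1/r}\le\sigma(\gamma_r+A).$$

This proves the remaining assertion. ∎

### Proof of Theorem 3

We use $d$ wavelet coefficients from one level, multiplied by $\sqrt n$, and denote their vector by $\theta\in\mathbb R^d$. All other coefficients of $f$ are set to zero. The corresponding observations are $\mathbf y=\theta+\xi$, with $\xi$ standard normal. In this proof $x\in\mathbb R^d$ denotes the same rescaled coordinates of a posterior draw, and $\hat T(\ell)$ is the $L^r$-rule for $\langle\ell,\theta\rangle$.

**Lemma 1** *Fix $\theta$ and $\ell$, and put $e^2=E(\hat T(\ell)-\langle\ell,\theta\rangle)^2$. With an absolute constant $C$,*

$$E\langle\ell,x-\theta\rangle^2\le\begin{cases}2e^2+2r|\ell|e,&r\ge2,\\ C(e^2+|\ell|^2),&1\le r<2.\end{cases}$$

*Proof* Assume $e<\infty$. Both bounds are concave in $e^2$, so we may condition on all observations other than $\mathbf y$. For the priors considered, the posterior of $x$ is then proportional to $e^{-|\mathbf y-x|^2/2}\nu(dx)$ for a fixed probability measure $\nu$. Put $t=\langle\ell,x\rangle$. We may assume that $t$ is not $\nu$-almost surely constant.

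Let $r\ge2$. Differentiating the equation for $\hat T=\hat T(\ell)$ with respect to $\mathbf y$ in the direction $\ell$, and using Hölder's inequality, we get

$$\partial_\ell\hat T=\frac{E_Y|t-\hat T|^r}{(r-1)E_Y|t-\hat T|^{r-2}}\ge\frac{E_Y(t-\hat T)^2}{r-1}.$$

Stein's identity applies, since this derivative is nonnegative. It gives

$$E\,\partial_\ell\hat T=E\big[(\hat T-\langle\ell,\theta\rangle)\langle\ell,\xi\rangle\big]\le|\ell|e.$$

Hence

$$E(t-\hat T)^2\le(r-1)|\ell|e,\tag{17}$$

which proves the first bound.

Let $r<2$, and write $\bar t$ and $\varsigma$ for the posterior mean and standard deviation of $t$. Then

$$|\hat T-\bar t|\le(E_Y|t-\hat T|^r)^{1/r}\le(E_Y|t-\bar t|^r)^{1/r}\le\varsigma.\tag{18}$$

Put $a^2=E(\bar t-\langle\ell,\theta\rangle)^2$. It is finite, because Jensen's inequality gives

$$E_Y|\mathbf y-x|^2\le-2\log\int e^{-|\mathbf y-x|^2/2}\nu(dx)\le C_\nu+2|\mathbf y|^2.$$

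Applying (17) to the posterior mean gives $E\varsigma^2\le|\ell|a$. By (18), $a\le e+\sqrt{|\ell|a}$, and so $a\le2e+|\ell|$. The second bound follows from $E\langle\ell,x-\theta\rangle^2=a^2+E\varsigma^2$. ∎

Let $\lambda^2\ge1$ be the left-hand side of (8). If the theorem fails, there is a sequence of sample sizes, priors and exponents along which $r^2\lambda^2=o(n^\kappa)$. Necessarily $n\to\infty$. Passing to a subsequence, we may assume that either $r\ge2$ throughout or $r<2$ throughout.

*Step 1: a random signal.* Choose a level $j$ with $2^j\asymp n^{1/\alpha}$, where $\alpha=2s+1/2-1/p$ if $p>2$, and $\alpha=2s+1-4/(p+2)$ if $p<2$. On this level the Besov constraint is

$$\|\theta\|_p\le\rho:=M\sqrt n\,2^{-j(s+1/2-1/p)}.$$

Let $p'$ be the conjugate exponent. Comparison with the estimators $\langle\ell,\mathbf y\rangle$ and $0$ shows that, in the notation of Lemma 1,

$$e\le\lambda\min\{|\ell|,\ \rho\|\ell\|_{p'}\}.\tag{19}$$

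Take $d=mb$ coordinates, divided into $m$ blocks of size $b$. Independently in each block, give one uniformly chosen coordinate the value $\pm\tau$ with a random sign, and set the others to zero. The parameters, together with an auxiliary integer $k$, are as follows.

- If $p>2$, take $b=1$, $m=2^j$ and $\tau=\rho\,2^{-j/p}$. Let $k$ be a constant, chosen in Step 4.
- If $p<2$, take $m=\lfloor\rho^p\rfloor$, $b=\lfloor2^j/m\rfloor$, $\tau=1$ and $k=d$.

In both cases $\|\theta\|_p\le\rho$, and $\tau\le1$ for large $n$. Substituting the value of $j$ gives

$$|\theta|^2=m\tau^2\asymp n^\kappa,\qquad|\theta|^2=o(d),\qquad\rho^2k^{2/p'}=O(kn^{-\kappa}).\tag{20}$$

From now on, $E$ also averages over $\theta$. Given the data, $x$ is independent of $\theta$.

*Step 2: the posterior follows the data.* Apply Lemma 1 and (19) with $\ell=\theta$, for each value of $\theta$:

$$E\langle\theta,x-\theta\rangle^2\le Cr\lambda^2m\tau^2=o\big((m\tau^2)^2\big).$$

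Put $U=b\tau^{-2}E(\theta\mid\mathbf y)$. Conditioning on the data and on $x$, Jensen's inequality gives

$$E\big(\lang U,x\rangle/d-1\big)^2\to0.\tag{21}$$

We have $U_i=b\sinh(\tau\mathbf y_i)\big/\big(\tau\sum_l\cosh(\tau\mathbf y_l)\big)$, where the sum is over the block of $i$. Therefore $|U_i|\le|\mathbf y_i|e^{|\mathbf y_i|}$, and $EU_i^4\le C_1$ for an absolute constant $C_1$.

*Step 3: random functionals.* Independently of everything else, let $\ell$ have independent coordinates, equal to $1$ and $-1$ with probability $k/(2d)$ each, and zero otherwise. Then $E|\ell|^2=k$ and $E\|\ell\|_{p'}^2\le2k^{2/p'}$. By (19) and (20),

$$Ee^2=o(k/r^2),\qquad E\hat T(\ell)^2\le2Ee^2+2k|\theta|^2/d=o(k).\tag{22}$$

Also $E\langle\ell,x-\theta\rangle^2=(k/d)E|x-\theta|^2$.

If $r\ge2$, Lemma 1 and (22) give $E|x-\theta|^2=o(d)$, so $E|x|^2=o(d)$. Since $E|U|^2=O(d)$, this contradicts (21). The same argument proves the assertion about plug-in estimators: take for $x$ the rescaled coefficients of $\hat f$, for which the first bound of Lemma 1 is trivial.

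If $r<2$, Lemma 1 gives only $E|x|^2\le C_1d$ for large $n$, after enlarging the absolute constant $C_1$.

*Step 4: the case $r<2$.* Let $\bar U$ be $U$ with each coordinate truncated to $[-u,u]$. Then $E|U-\bar U|^2\le C_1d/u^2$. By Markov's inequality and (21), there is an event of probability at least $1/2$, determined by the data, on which

$$E_Y|x|^2\le6C_1d,\qquad|U-\bar U|^2\le6C_1d/u^2,\qquad E_Y\big(\langle U,x\rangle/d-1\big)^2=o(1).$$

Fix the constant $u$ so large that $E_Y(\langle\bar U,x\rangle/d-1)^2\le1/16$ on this event for large $n$. Put $\beta^2=96C_1$, and for $p>2$ choose $k\ge\beta^2u^2$. For $p<2$ this inequality holds for large $n$.

Fix data in the event. Change the law of $\ell$ to $\tilde P$, under which the coordinates remain independent and

$$\tilde P(\ell_i=\pm1)=\frac k{2d}\Big(1\pm\frac{\beta\bar U_i}{\sqrt k}\Big).$$

Now $\ell_i$ has mean $\beta\sqrt k\,\bar U_i/d$ and variance at most $k/d$. Consequently

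$$\tilde E\,E_Y\big(\langle\ell,x\rangle-\beta\sqrt k\big)^2\le\beta^2k/16+6C_1k=\beta^2k/8.$$

By (18), $(\hat T(\ell)-z)^2\le2E_Y(\langle\ell,x\rangle-z)^2$ for every real $z$. Hence $\tilde E\,\hat T(\ell)\ge\beta\sqrt k/2$.

Under the original law of $\ell$, the second moment of the likelihood ratio is

$$\prod_{i=1}^d\big(1+\beta^2\bar U_i^2/d\big)\le e^{\beta^2u^2}.$$

The Cauchy–Schwarz inequality, followed by averaging over the data, yields

$$E\hat T(\ell)^2\ge\beta^2e^{-\beta^2u^2}k/8.$$

This contradicts (22). ∎

### Proof of Proposition 1

The posterior is Gaussian, so every $\hat T_r$ equals the posterior mean. Let $G$ be the operator that multiplies level $j$ by $b_j=(1+2^{\alpha j}/n)^{-1}$. The bias is $-T(f-Gf)$. The standard deviation is the supremum of $T(n^{-1/2}Gz)$ over finite wavelet sums $z$ with $\|z\|_2\le1$.

Clearly $\|f-Gf\|_K\le1$ and $|n^{-1/2}Gz|\le1$. Since $p\ge2$ and $\alpha>s+1/2-1/p\ge s$, summing geometric series gives

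$$|f-Gf|\le C\sqrt n\sum_j(1-b_j)2^{-js}\le Cn^{1/2-s/\alpha}=Cn^{\kappa/2},$$

$$\|n^{-1/2}Gz\|_K\le Cn^{-1/2}\sum_jb_j2^{j(s+1/2-1/p)}\le Cn^{\kappa/2}.$$

By (9) the risk is at most $Cn^\kappa V_n(T)$, and (2) completes the proof. ∎

### Proof of Corollary 2

The Besov ball satisfies $\log\mathcal N(\delta)\le C\delta^{-1/s}$ (Edmunds and Triebel, 1996). Its entropy integral is therefore finite for $s>1/2$.

For $i\ge1$ let $\mathcal V_i\subset K$ be a $2^{-i}$-net with $\log\#\mathcal V_i\le C2^{i/s}$. Give each pair $\iota=(i,v)$, $v\in\mathcal V_i$, the weight $m_\iota=2^{-i}/\#\mathcal V_i$, so that $\sum m_\iota=1$. Let $\mu$ select $\iota$ with probability $m_\iota^4/c_0$, where $c_0=\sum m_\iota^4$, and use the prior (6). Strengthening the weights in this way is a device from complexity regularization (Barron and Cover, 1991).

*Part (b).* The measure $\mu$ has support $K$. Since $s>1/p$, the ball is compact in $C[0,1]$, so the functionals $T^t$ are equicontinuous on it. It contains a nonzero constant function, so $\inf_tV_n(T^t)>0$. By Theorem 2 we may choose $r_n\ge n$ such that the ratio in (7) is at most $1/n$ for all $t$. Now use (2).

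*Part (a).* Let $\chi_\iota$ be the length of the projection of $Z$ onto the span of $v$ and $f$. Put $\Xi=\sum m_\iota e^{\chi_\iota^2/4}$, so that $E\Xi\le2$. For $x=gv$ we have $Z(x-f)-|x-f|^2/4\le\chi_\iota^2$. Denoting the prior by $\Pi$, we obtain

$$E_Ye^{|x-f|^2/4}\le\frac{\sum m_\iota^4e^{\chi_\iota^2}}{c_0I}\le\frac{\Xi^4}{c_0I},\qquad I=\int e^{Z(x-f)-|x-f|^2/2}\,\Pi(dx).$$

Let $\epsilon=n^{-s/(2s+1)}$, and choose $\iota=(i,v)$ with $\|v-f\|_2\le2^{-i}\asymp\epsilon$. The event that this $\iota$ is selected and $|g-1|\le\epsilon$ has prior probability at least $e^{-Cn\epsilon^2}$. On it, $|x-f|^2\le Cn\epsilon^2$. Restricting $I$ to this event and applying Jensen's inequality gives $E(-\log I)\le Cn\epsilon^2$.

Applying Jensen's inequality again, we conclude that

$$nE\|\hat f-f\|_2^2\le E\,E_Y|x-f|^2\le4\big(4\log2-\log c_0+Cn\epsilon^2\big).$$

This proves (a). ∎
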